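# The cost of likelihood-based inference for Matérn Type III point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a Matérn Type III pattern is an integral over unobserved time marks. Huber and Wolpert approximated it using a perfect sampler for the marks, whose speed they assessed by experiment. Here running times are proved, given the measures of the cells cut out by the interaction balls. For $n$ points in $\mathbb R^d$, $d\ge2$, with Lebesgue reference measure and any fixed intensity and radius, exact sampling and likelihood approximation take $\exp\{O(n^{1-1/d})\}$ expected operations. In any metric space, if the expected number of primary points per ball is at most a constant below $8/3$, exact sampling takes $O(n\log n)$ expected updates. In the plane, at every large fixed intensity, there are patterns on which the Huber–Wolpert sampler needs $\exp\{c\sqrt n\}$ steps, and approximating the likelihood is NP-hard. Lowering the planar exponent $1/2$ to a smaller constant, valid at all intensities, would give a power saving in the exponent for 3SAT.

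*Keywords:* Coupling from the past; point process; phase transition; computational complexity.

*AMS Subject Classification:* Primary 65C60; Secondary 62M30, 68Q17.

## 1. Introduction

Trees, towns and adsorbed particles keep their distance from one another. Matérn's third model [12] explains such patterns by order of arrival. Primary points arrive as a Poisson process of intensity $\lambda$ during a unit of time, and each is kept unless it falls within distance $R$ of a point kept earlier. Only the locations of the kept points are observed.

Huber and Wolpert [10] expressed the likelihood as an integral over the arrival times. They constructed a bounding chain for these times, proved it valid (their Theorem 4.1), and obtained a perfect sampler and a likelihood estimator. They proved no bound on the cost of a draw. On the evidence of two data sets, they suggested that the chain mixes rapidly at every intensity and that phase transitions play no part. This paper gives algorithms with proved running times, and shows that the suggestion fails in the worst case.

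Section 2 states the results. Section 3 gives a sampler for all intensities, and Section 4 a nearly linear one for moderate overlap. Section 5 studies lattice patterns and proves slow mixing. Section 6 uses these patterns to prove hardness.

## 2. The likelihood and the main results

Let $\mu$ be a finite measure on a complete separable metric space $\mathcal S$, or on a Borel set $\mathcal S\subseteq\mathbb R^d$. Let $x=(x_1,\dots,x_n)$ have all interpoint distances greater than $R$, and let $B_i$ be the open $R$-ball about $x_i$.

The *cell* indexed by a nonempty $S\subseteq\{1,\dots,n\}$ consists of the points that lie in $B_i$ exactly when $i\in S$. Let $\omega_S$ be $\lambda$ times its measure. For a set $U$ of indices put
$$V_U(t)=\sum_{S\subseteq U}\omega_S\min_{i\in S}t_i,\qquad Z(U)=\int_{[0,1]^U}e^{-V_U(t)}\prod_{i\in U}\lambda\,dt_i .$$
Write $V$ and $Z$ when $U$ contains every index, and call them the *energy* and the *partition function*. Omitting $i$ from $U$ amounts to fixing $t_i=0$. This is called *freezing* $i$.

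By [10, Theorem 2.1], the likelihood is
$$g(x)=\exp\Big\{\mu(\mathcal S)-\lambda\mu\Big(\mathcal S\setminus\bigcup_i B_i\Big)\Big\}\,Z, \tag{2.1}$$
and the conditional law $\pi$ of the time marks has density proportional to $e^{-V}$.

Let $a_i=\omega_{\{i\}}$ and $b_i=\lambda\mu(B_i)-a_i$ be the private and shared masses of $B_i$. Set
$$b=\max_i b_i,\qquad \beta=2\max_i\frac{1+a_i+b_i}{1+a_i},\qquad \kappa=\max_i\frac{b_i}{\max\{8/3,a_i\}} .$$

For $0<\epsilon<1$, an *$\epsilon$-estimate* has relative error at most $\epsilon$ with probability at least $3/4$. In the first theorem the cell measures are given. (In the plane they are elementary areas.) Real arithmetic, $\exp$, $\log$ and uniform variates have unit cost. An *update* is one evaluation of the conditional density or quantile of one mark, and costs $O_d(1)$ operations in $\mathbb R^d$.

**Theorem 2.1.**

(a) *Let $\mathcal S\subseteq\mathbb R^d$, $d\ge2$, with Euclidean distance. For every $x$ and $\lambda$, an exact draw from $\pi$ can be made in $\beta^{C_dn^{1-1/d}}$ expected operations. An $\epsilon$-estimate of $g(x)$ takes $\epsilon^{-2}\beta^{C_dn^{1-1/d}}$ expected operations.*

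(b) *In any space, if $\kappa<1$, an exact draw from $\pi$ can be made in $O\big(n\log(2+nb)/(1-\kappa)\big)$ expected updates. An $\epsilon$-estimate of $g(x)$ takes $O(n\epsilon^{-2})$ draws of this cost.*

For Lebesgue measure and a fixed pattern in the interior of $\mathcal S$, the number $\beta$ stays bounded as $\lambda\to\infty$. The condition $\kappa<1$ holds if $\lambda\mu(B_i)<8/3$ for all $i$. At the fitted parameters of the two data sets in [10], $\lambda\mu(B_i)$ is at most $0.14$. The condition also holds for every $\lambda$ if more than half of each ball is private, and the cost is then logarithmic in $\lambda$.

In the second theorem $\mu$ is Lebesgue measure on a square, $R=1$, and the square and the points have rational coordinates. Parts (b) and (c) concern ordinary randomized algorithms that succeed with probability at least $3/4$ on every such input.

**Theorem 2.2.** *There are absolute constants $c>0$ and $\lambda_0>1$ such that the following hold for each fixed rational $\lambda\ge\lambda_0$ and each $0<\eta<1/2$.*

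(a) *For infinitely many $n$ there is an $n$-point pattern on which every chain that preserves $\pi$ and changes one mark per step has mixing time at least $\lambda^{c\sqrt n}$. Read once coupling from the past for such a chain, with any block length, takes at least $\lambda^{c\sqrt n}$ expected steps. This includes the sampler of [10].*

(b) *If $\log g(x)$ can be approximated to within $n^{1-\eta}$ in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.*

(c) *Suppose that $\lambda\ge\lambda_0^{1/\eta}$, and that $g(x)$ can be approximated to within a factor of two in time $\exp\{O(n^{1/2-\eta})\}$ times a polynomial in the input length. Then 3SAT with $M$ clauses can be solved in randomized time $\exp\{O(M^{1-\eta})\}$.*

### 2.1. Connection with earlier work

Møller, Huber and Wolpert [14] gave a provably fast simulation of the Matérn III process itself, without conditioning on data. Rao, Adams and Dunson [18] gave a Gibbs sampler for the conditional law and judged its mixing empirically. I know of no earlier subexponential guarantee, or hardness theorem, for the conditional problem in dimension two or more.

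The nearest lower bounds concern discrete spins. Randall [17] proved slow mixing for the hard-core gas on the square lattice. Goldberg, Jerrum and McQuillan [7] proved hardness on planar graphs using the two phases of that gas; see also Guo and Zhang [8]. Their reductions may choose any planar graph, whereas here the marks are continuous and every interaction is fixed by the geometry of equal discs. The form of Theorem 2.2(c) follows Ju, Liu and Yin [11], who use short PCPs to prove such a transfer for the hard-core model on general graphs.

## 3. Acceptance/Rejection

The first sampler applies recursive acceptance/rejection, as described by Huber [9], across geometric separators (compare [13]).

**Lemma 3.1.** *In $\mathbb R^d$, a set $U$ of $u$ indices can be split into $U_0,U_1,U_2$ so that $|U_0|\le C_du^{1-1/d}$, both $|U_1|$ and $|U_2|$ are at most $(1-1/(4d))u$, and no ball of $U_1$ meets a ball of $U_2$.*

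*Proof.* For bounded $u$ take $U_0=U$. Otherwise, in each coordinate ignore the $\lfloor u/(4d)\rfloor$ smallest and largest values. The remaining ranges form a box containing at least $u/2$ points. These are $R$-separated, so one side of the box has length at least $c_du^{1/d}R$. Cut this side into intervals of length $2R$. One of the corresponding slabs contains at most $C_du^{1-1/d}$ points. Let $U_0$ index these, and let $U_1,U_2$ index the points on the two sides. ∎

Put $z(a)=\int_0^1e^{-as}\,ds$, so that $1/(1+a)\le z(a)\le2/(1+a)$.

**Algorithm 3.1** `Separator_sampler`$(U)$

1. Draw the marks of $U_1$ and $U_2$ by independent recursive calls.
2. For $i\in U_0$, draw $t_i$ with density $e^{-a_is}/z(a_i)$ on $[0,1]$.
3. Set $\Delta=V_U-V_{U_1}-V_{U_2}-\sum_{i\in U_0}a_it_i$.
4. Return $t$ with probability $e^{-\Delta}$. Otherwise go to line 1.

*Proof of Theorem 2.1(a).* Since $0\le\Delta\le\sum_{i\in U_0}b_it_i$, induction shows that the output has density proportional to $e^{-V_U}$. The acceptance probability is
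$$p_U=\frac{Z(U)}{Z(U_1)Z(U_2)\prod_{i\in U_0}\lambda z(a_i)}\ \ge\ \prod_{i\in U_0}\frac{z(a_i+b_i)}{z(a_i)}\ \ge\ \beta^{-|U_0|}. \tag{3.1}$$
By Wald's identity, the expected number of trials at a node of the recursion tree is the product of the $1/p_U$ along its path from the root. Sizes decrease geometrically along the path, so this product is at most $\beta^{C_dn^{1-1/d}}$. There are at most $2n$ nonempty nodes, and a trial costs $O_d(n)$ apart from its recursive calls. These factors can be absorbed into $C_d$ because $\beta\ge2$.

By (3.1), $Z=\prod_Up_U\prod_i\lambda z(a_i)$. Estimate each $p_U$ independently by the acceptance frequency in $\lceil10n\beta^{|U_0|}\epsilon^{-2}\rceil$ trials. The product is unbiased, with relative variance at most $e^{\epsilon^2/5}-1\le\epsilon^2/4$. Chebyshev's inequality finishes the proof. ∎

## 4. Coupling from the past

The second sampler brings all trajectories close together by inverse distribution function updates (see Neal [15]). It then merges them in one sweep, in the manner of one-shot coupling [19].

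### 4.1. A contracting update function

Given the other marks, $t_i$ has density proportional to $e^{-v(s)}$, where
$$v(s)=a_is+\sum_{S\ni i,\ |S|\ge2}\omega_S\min\Big\{s,\ \min_{j\in S\setminus\{i\}}t_j\Big\}.$$
The slope of $v$ lies in $[a_i,a_i+b_i]$.

**Lemma 4.1.** *Let $\kappa<1$. If each of the other marks moves by at most $\Delta$, then each conditional quantile of $t_i$ moves by at most $\kappa\Delta$.*

*Proof.* The function $v$ changes by a function $D$ whose oscillation is at most $b_i\Delta$. For $0\le\sigma\le1$, let $T$ have density $f\propto e^{-v-\sigma D}$, and let $q$ be its $u$-quantile, $0<u<1$. Differentiating in $\sigma$ gives
$$f(q)\,|\dot q|=\big|\operatorname{Cov}(\mathbf 1\{T\le q\},D(T))\big|\le u(1-u)\,b_i\Delta .$$
The slope bounds also hold for $v+\sigma D$. Hence
$$\frac u{f(q)}\le\int_0^qe^{(a_i+b_i)s}ds,\qquad \frac{1-u}{f(q)}\le\int_0^{1-q}e^{-a_is}ds .$$
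Using $y/(e^y-1)\ge1-y/2$ for real $y$,
$$\frac{f(q)}{u(1-u)}=\frac{f(q)}u+\frac{f(q)}{1-u}\ge\frac1q-\frac{a_i+b_i}2+\frac1{1-q}+\frac{a_i}2\ge4-\frac{b_i}2 .$$
The same quantity is at least $a_i$. If $a_i<8/3$, then $b_i<8/3$ and $4-b_i/2>8/3$. In every case it is therefore at least $\max\{8/3,a_i\}$, which gives $|\dot q|\le\kappa\Delta$. ∎

The marks are independent when $b=0$, so assume $b>0$. Let $k\ge1$ be least such that $\Delta=\kappa^k\le1/(16nb)$.

**Algorithm 4.1** `Evaluate_block`

1. Run the current state together with a reference state started at $0$, using the same random numbers.
2. Make $k$ sweeps through the marks, replacing each by a uniformly chosen conditional quantile.
3. Make one more sweep. For mark $i$, draw $s$ with density $e^{-a_is}/z(a_i)$ and a standard exponential $E$, repeating until $E>v(s)-a_is$. Set $t_i=s$.
4. Declare success if $|E-v(s)+a_is|>b\Delta$ in every trial made for the reference state.

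Every step preserves $\pi$. After line 2 all possible trajectories are within $\Delta$ of the reference state, by Lemma 4.1. In a successful block they therefore all make the same decisions in line 3, and the block is a constant map.

By Jensen's inequality, a trial in line 3 is accepted with probability at least
$$\exp\{-b_i\min(1/2,1/a_i)\}\ge e^{-4/3}>1/4 .$$
Each trial spoils success with probability at most $2b\Delta$. So a block fails with probability at most $8nb\Delta\le1/2$.

Wilson's read once theorem [21] (see also [10, Lemma 4.1]) says that, when independent blocks of this kind are applied in turn, the state just before the second successful block has law $\pi$. At most four blocks are needed on average. This proves the first assertion of Theorem 2.1(b).

### 4.2. A product estimator of the likelihood

The estimator uses annealing; compare [20]. Put $Q(t)=V(t)-\sum_ia_it_i$. Let $Z_j$ be the partition function for the energy $\sum_ia_it_i+jQ/(2n)$. Then $Z_0$ is explicit and $Z_{2n}=Z$. The sampler applies for each $j\le2n$, because only the shared weights have been reduced.

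At level $j$, the variable $e^{-Q/(2n)}$ has mean $Z_{j+1}/Z_j$ and relative second moment $r_j=Z_{j+2}Z_j/Z_{j+1}^2\ge1$. At level $0$ the mean of $Q$ is at most $4n/3$. Hence
$$\prod_{j<2n}r_j=\frac{Z_{2n+1}Z_0}{Z_{2n}Z_1}\le\frac{Z_0}{Z_1}\le e^{2/3}<2 ,$$
and so $\sum_j(r_j-1)\le1$. With $\lceil5\epsilon^{-2}\rceil$ draws per level, the product of the sample means has relative variance at most $\epsilon^2/4$. This completes the proof of Theorem 2.1. ∎

## 5. Lattice patterns

From now on the setting is that of Theorem 2.2, and the window contains all the discs. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. In particular they do not depend on $\lambda$, which is assumed large.

Distances equal to $1$ are allowed in the constructions. Every pattern built below has diameter $O(n)$. Dilating it by $1+n^{-3}$ restores the hard-core condition and changes $V$ uniformly by $O(\lambda/n)$, which is negligible for large $n$.

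### 5.1. Comparison with independent sets

A point inside a unit square of $\mathbb Z^2$ lies only in discs centred at corners of that square. If it lies in the disc of one corner, it also lies in the disc of an adjacent corner. Indeed, $0<v\le u$ and $u^2+v^2<1$ imply $u^2+v^2<2u$. So the cells of the full lattice that have positive area are indexed by connected sets of at least two sites. Moreover, the points within $0.1$ of the midpoint of an edge lie only in the discs of its two ends.

For $x\subset\mathbb Z^2$, each edge with both ends in $x$ therefore has weight at least $c\lambda$. Each site with a neighbour missing from $x$ has $a_i\ge c\lambda$. Call a site a *peak* if its mark exceeds those of its neighbours. The peaks form an independent set. Three facts follow.

**(F1)** Freezing a site multiplies the partition function by a factor between $1/\lambda$ and $C$. The factor is at least $c$ if the site has a missing neighbour. This follows by integrating over its mark, in which the energy has slope between $a_i$ and $4\lambda$.

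**(F2)** The part of the integral on which no site of a set $F$ is a peak is at most $C^{|F|}$ times the partition function with $F$ frozen. Indeed, almost everywhere each $v\in F$ has an edge to a later neighbour, and these edges are distinct. So the energy exceeds its frozen value by at least $c\lambda\sum_{v\in F}t_v$.

**(F3)** Suppose that every site of the unfrozen set $U$ has four neighbours in $x$. Then the cells indexed by subsets of $U$ are those of the full lattice. Hence $Z(U)$ depends only on $U$, is translation invariant, factorizes over the connected components of $U$, and equals $\lambda$ for a single site.

Facts (F1) and (F2) remain true when some other marks are held fixed.

Let $\alpha(U)$ be the largest size of an independent subset of $U$. Let $\mathcal N(A)$ be the set of neighbours of sites in $A$, and put $\partial W=\mathcal N(W)\setminus W$. The next lemma concerns the function $Z(U)$ of (F3). Its proof uses Dobrushin's shift of one phase onto the other [6].

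**Lemma 5.1.** *Let $W\subset\mathbb Z^2$ be finite with connected complement. There is a number $\zeta(W)>0$ such that, for every finite $U\supseteq W$,*
$$Z(U)=e^{O(p)}\lambda^{\alpha(U)}\zeta(W),\qquad p=|U\setminus W|+|\partial W| .$$

*Proof.* Call a finite set $D$ *even* if it contains all neighbours of its odd sites, and define *odd* sets in the same way. Two disjoint even sets are never adjacent. In an even set the odd sites can be matched to their right neighbours, so $\alpha(D)$ is the number of even sites.

For a set $A$ of odd sites put $\xi(A)=Z(A\cup\mathcal N(A))\lambda^{-|\mathcal N(A)|}$. By (F3), an even set $D$ with odd part $A$ has $Z(D)=\lambda^{\alpha(D)}\xi(A)$. By (F1),
$$\xi(A)\le C^{|A'\setminus A|}\xi(A')\qquad\text{for }A\subseteq A'. \tag{5.1}$$
Let $W^\circ$ be the set of odd sites in $W\cup(W+e_1)$, and set $\zeta(W)=\xi(W^\circ)$.

*A decomposition.* Let $I\subseteq U$ be independent, and call an edge *vacant* if neither end is in $I$. Let $H$ consist of $W^c\cup\mathcal N(I\setminus W)$ and all sites reachable from this set along vacant edges. Then $H$ is connected. Put
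$$h=|H\cap W|,\qquad F=(H\cap U)\setminus I .$$
The set $U\setminus F$ consists of $H^c$ and the isolated sites $I\setminus W$.

Let $D$ be a component of $H^c$. Every site of $D$ adjacent to $H$ is in $I$, since otherwise a vacant edge would join it to $H$. Both $D$ and $D^c$ are connected, so the edges between them are dual to a closed polygon. Their successive ends in $D$ are equal, adjacent or diagonal. They cannot be adjacent, so they all have the same parity. Thus $D$ is even or odd.

It follows that $U\setminus F$ is the union of an even set $D^+$ and an odd set $D^-$ that are not adjacent. The even sets $D^+$ and $D^-+e_1$ are then disjoint. If $A$ is the odd part of their union, (F3) gives
$$Z(U\setminus F)=\lambda^{\alpha(U\setminus F)}\xi(A). \tag{5.2}$$
Here $A\subseteq W^\circ$, and $A$ contains every odd $v$ for which neither $v$ nor $v-e_1$ is in $H$. Consequently $|W^\circ\setminus A|\le h+p$. Also $|F|\le h+p$.

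At most $2|U|+2p$ edges meet $U$. All but at most $4p$ sites of $H\cap W$ lie on a vacant edge inside $H$, and such edges avoid $U\setminus F$. An independent set $J$ meets $4|J|$ edges. Therefore
$$\alpha(U\setminus F)\le|U|/2+p-h/8\le\alpha(U)+p-h/8. \tag{5.3}$$

*The upper bound.* Apply the decomposition to the set of peaks. The set $F$ is determined by $I\setminus W$ and $H\cap W$. Every component of $H\cap W$ is adjacent to $\partial W$, so there are at most $C^{h+p}$ choices of $F$ for a given $h$. By (F2) and (5.1)–(5.3),
$$Z(U)\le\zeta(W)\sum_{h\ge0}C^{h+p}\lambda^{\alpha(U)-(h/8-p)^+}\le e^{O(p)}\lambda^{\alpha(U)}\zeta(W),$$
provided that $\lambda^{1/8}\ge2C$.

*The lower bound.* Apply the decomposition to a largest independent set $I$. Then $\alpha(U\setminus F)=\alpha(U)$, so $h\le8p$. By (F1) and (5.2), it suffices to show that $\xi(W^\circ)\le e^{O(p)}\xi(A)$.

Let $W_1$ be the complement of the connected set $H\cup\mathcal N(H)$, and let $U_1=W^\circ\cup\mathcal N(W^\circ)$. Then $W_1\subseteq W\subseteq U_1$ and $W_1^\circ\subseteq A$. All sites of $U_1\setminus W_1$ and of $\partial W_1$ are within bounded distance of $(H\cap W)\cup\partial W$, so there are $O(p)$ of them. The upper bound for the pair $(U_1,W_1)$, followed by (5.1), gives
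$$\xi(W^\circ)\le e^{O(p)}\xi(W_1^\circ)\le e^{O(p)}\xi(A).\qquad∎$$

### 5.2. Wires

Fix an even integer $w\ge\lambda$, and set
$$m=3w,\qquad \ell=2m+2,\qquad \delta=\lambda^{-w/4}.$$
Write $A\lesssim B$ if $A\le e^{O(w)}B$, and $A\asymp B$ if this holds in both directions. For large $\lambda$, any fixed positive power of $\delta$ outweighs such factors.

The *sign* of the site $(i,j)$ is $(-1)^{i+j}$. A *wire* is a strip with *inner* rows $1,\dots,w$ and *outer* rows $0$ and $w+1$. *Reversal* of the order of the rows changes all signs. A *junction* is the square $\{0,\dots,w+1\}^2$, with inner part $\{1,\dots,w\}^2$, extended by wires (its *arms*) in some of the four directions.

To *terminate* a wire at a column with sign $s$ is to freeze everything beyond that column, and everything in it except the inner sites of sign $s$. A column is *pure* for an independent set if the set occupies exactly its inner sites of one sign.

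**Lemma 5.2.** *Take a wire of length $O(w)$, or a junction with arms of length $O(w)$. Let $Z_s$ be its partition function when the ends are terminated with signs $s=(s_1,\dots,s_k)$. Then $Z_{+\cdots+}\asymp Z_{-\cdots-}$, and $Z_s\lesssim\delta Z_{+\cdots+}$ for nonconstant $s$.*

*Proof.* All but at most four outer sites have a missing neighbour. By (F1), freezing the outer sites changes $Z_s$ by a factor $e^{O(w)}$. Let $U_s$ be the set that remains. Apply Lemma 5.1, with $W$ the inner sites before the terminated columns. It remains to compare the numbers $\alpha(U_s)$.

Let $X$ consist of all inner sites up to and including one column beyond each termination. Give weight $1/4$ to every edge of $X$ that runs along a wire or lies in the central square. The total at each site can be raised to $1$ by adding weight on perfect matchings of the cross-sections of the wires and of the sides of the square. An independent subset of $X$ then has size $|X|/2$ minus the weight of its vacant edges.

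Extend an independent subset of $U_s$ by making the added column at end $i$ pure with sign $s_i$. Two ends are joined by $w$ disjoint paths of edges of weight at least $1/4$. If their signs differ, each path contains a vacant edge. So $\alpha(U_s)\le|X|/2-kw/2-w/4$ for nonconstant $s$. For constant $s$, the sites of that sign give $\alpha(U_s)=|X|/2-kw/2$. ∎

The marks of a column form a vector $y\in[0,1]^{w+2}$, integrated against $\prod_j\lambda\,dy_j$. Let $-\log K(y,y')$ be the energy of the slab between two successive columns. The kernel $K$ is symmetric, continuous and invariant under reversal, with values in $[e^{-\lambda(w+3)},1]$.

Let $f_s(y)$ be the partition function to the right of column $0$, given its marks $y$, when the wire is terminated at column $m$ with sign $s$. Reversal exchanges $f_+$ and $f_-$. By Lemma 5.2,
$$\int f_+f_-\lesssim\delta\int f_+^2 . \tag{5.4}$$

**Lemma 5.3.** *Uniformly in $y$ and $y'$,*
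$$K^\ell(y,y')\asymp\lambda^{w/2}\sum_{s=\pm}f_s(y)f_s(y').$$

*Proof.* The left side is the partition function of columns $1,\dots,\ell-1$. Let $F_s$ consist of the sites of columns $m,m+1,m+2$ other than the inner sites of sign $s$. Freezing $F_s$ gives exactly $\lambda^{w/2}f_s(y)f_s(y')$. The lower bound follows from (F1).

For the upper bound, freeze the outer sites of columns $1,\dots,\ell-1$. Split the integral into at most $2^{4w}$ parts according to the peaks in columns $1,2,\ell-2,\ell-1$. In each part, use (F2) to freeze the other sites of these four columns. No unfrozen edge now joins column $1$ to column $2$, or column $\ell-2$ to column $\ell-1$. The integral is therefore a function of $(y,y')$ times $Z(U)$, where $U$ consists of the inner sites of columns $3,\dots,\ell-3$ and some sites of columns $2$ and $\ell-2$.

We claim that $\alpha(U\setminus F_s)=\alpha(U)$ for some $s$. Given this, Lemma 5.1 yields $Z(U)\lesssim Z(U\setminus F_s)$, with $W$ the inner sites of columns $3,\dots,\ell-3$ outside the middle three. Unfreezing everything except $F_s$ by (F1) then proves the upper bound.

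To prove the claim, take a largest independent subset of $U$. It has at least $(\ell-5)w/2$ sites, so at most $w$ of the columns $3,\dots,\ell-3$ hold fewer than $w/2$ of them. Two adjacent columns that each hold $w/2$ sites are both pure. Hence there are pure columns $j\le2w+4<m$ and $j'\ge\ell-2w-4>m+2$ with $j'-j$ even.

If their signs agree, filling the columns between them with that sign is optimal. If their signs differ, each row is occupied at exactly one of $j$ and $j'$, and so holds at most $(j'-j-2)/2$ sites between them. This is attained by leaving column $j+1$ empty and filling the rest with the sign of column $j'$. In both cases the resulting set avoids one of the $F_s$. ∎

Over a longer distance, the error factor $e^{O(w)}$ can be removed almost entirely.

**Lemma 5.4.** *There are an even integer $L$, computable from $w$, with $3^w\le L\le e^{O(w)}$, and positive functions $\phi_\pm$ exchanged by reversal, such that*
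$$K^L(y,y')=\big(1+O(e^{-2^w})\big)\sum_s\phi_s(y)\phi_s(y').$$
*Moreover $\phi_s\asymp A\,(f_s+\delta'f_{-s})$ for some numbers $A>0$ and $0\le\delta'\lesssim\delta$.*

*Proof.* By the Perron–Jentzsch theorem, the top eigenvalue $\Lambda$ of $K$ is simple, with a positive unit eigenfunction $\psi$. Simplicity makes $\psi$ invariant under reversal. The kernel
$$P(y,y')=\frac{K^\ell(y,y')}{\Lambda^\ell\psi(y)\psi(y')}$$
is a positive semidefinite Markov kernel with respect to the probability measure with density $\psi^2$. Inner products below refer to this measure. The bounds on $K$ give $P=e^{O(w^2)}$ pointwise, and the same then holds for all powers of $P$.

By Lemma 5.3, $P\asymp\sum_su_s\otimes u_s$, where $u_s$ is a common multiple of $f_s/\psi$. The two $u_s$ have equal means. Integrating both variables shows that these means are $\asymp1$, and integrating one variable then gives $u_++u_-\asymp1$. With $v_s=f_s/(f_++f_-)$, this and (5.4) give
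$$P\asymp\sum_sv_s\otimes v_s,\qquad\langle v_+,v_-\rangle\lesssim\delta. \tag{5.5}$$
Thus $P$ is a kernel of rank at most two plus a kernel lying pointwise between $0$ and $(1-\gamma)P$, where $\gamma=2^{-C_1w}$ for an absolute integer $C_1$. The third eigenvalue of $P$ is therefore at most $1-\gamma$.

The function $\chi=v_+-v_-$ is odd under reversal, has $|\chi|\le1$, and satisfies
$$1-\langle\chi,P\chi\rangle=4\langle v_+,Pv_-\rangle\lesssim\delta .$$
So $P$ has an odd unit eigenfunction $h$ whose eigenvalue $r$ satisfies $1-r\lesssim\delta$. For large $\lambda$ we have $r>1-\gamma$, so $r$ is the second eigenvalue. Since $\langle\chi,P\chi\rangle\le1-\gamma(1-\langle\chi,h\rangle^2)$, the sign of $h$ can be chosen so that $1-\langle\chi,h\rangle\lesssim\delta$.

Put $k=3^w/\gamma$. For $j\ge k$, the spectral theorem gives the pointwise bound
$$|P^j-1-r^jh\otimes h|\le(1-\gamma)^{j-2}\sup_{y,y'}P(y,y')^2\le e^{-2^w}P^j .$$
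In particular $1+r^{2k}h\otimes h>0$. Evaluating this at a column and its reversal gives $r^k|h|<1$. Hence $q_s=(1+sr^kh)/2$ is positive, and so is $p_s=Pq_s=(1+sr^{k+1}h)/2$.

Now $2\sum_sp_s\otimes p_s=1+r^{2k+2}h\otimes h$. The first assertion follows with $L=(2k+2)\ell$ and $\phi_s=\sqrt2\,\Lambda^{L/2}\psi p_s$. Finally, $\langle v_s,q_s\rangle\in[1/4,1/2]$ and
$$\langle v_{-s},q_s\rangle=\tfrac14\big(1-r^k\langle\chi,h\rangle\big)\lesssim\delta .$$
The second assertion now follows from $p_s=Pq_s$ and (5.5). ∎

### 5.3. Running times of local chains

*Proof of Theorem 2.2(a).* Let $x$ be the wire with columns $-\ell,\dots,\ell$, so that $n=O(w^2)$. The energy outside the end columns is invariant under reversal. By Lemma 5.3, the marks of column $0$ have density
$$\asymp\ (f_++f_-)^2\Big/\int(f_++f_-)^2 .$$
Let $G$ be the event that $|\log(f_+/f_-)|\le4\lambda$ at this column. On $G$ we have $(f_++f_-)^2\lesssim f_+f_-$, so $\pi(G)\lesssim\delta$ by (5.4).

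The complement of $G$ splits into two mirror images $A_\pm$, according to the sign of the logarithm. Changing one mark changes each $\log f_s$ by less than $4\lambda$. So no step leads directly from $A_+$ to $A_-$, or back.

A chain started from $\pi(\cdot\mid A_\pm)$ meets $G$ within $T$ steps with probability at most $3T\pi(G)$. Its total variation distance from $\pi$ is therefore at least $1/2-3T\pi(G)$. Likewise, a block of $T$ steps merges the two starting states with probability at most $6T\pi(G)$. Both the mixing time and the expected time to a successful block are thus at least $c/\pi(G)\ge\lambda^{w/8}$. ∎

## 6. Hardness of approximating the likelihood

The reduction lays out a formula as a grid of wires. There are quadratically many crossings, so an error $e^{O(w)}$ at each would be fatal. It is avoided by making the four correct states of a crossing mirror images of one another.

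### 6.1. Modules

Place *modules* at nodes of a square grid of spacing $L+w+5$. A module centred on the square $\{1,\dots,w\}^2$ may have *ports* at columns $-2$ and $w+3$, and at the corresponding rows. Each port is joined to the facing port of the next module by a wire of length $L$. Define $\phi_s$ on each wire by a lattice isometry that preserves the signs of sites.

The *signature* $Y(s_1,\dots,s_k)$ of a module is its partition function given the port marks, integrated against $\phi_{s_i}$ at port $i$. By Lemma 5.4, a network with $e$ wires has
$$Z=\big(1+O(\exp\{-2^w\})\big)^{e}\sum_{\text{signs of wires}}\ \prod_{\text{modules}}Y. \tag{6.1}$$
Reflecting a module in a horizontal or vertical line through the centre of a node preserves its signature *exactly*, with all signs changed.

Normalize each signature to have maximum $1$. Say that a module *enforces* a relation if $Y\asymp1$ where the relation holds and $Y\lesssim\delta$ elsewhere. Four kinds of module are used.

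*Junctions* enforce equality of all their signs, by Lemmas 5.2 and 5.4. A junction with one port has $Y(+)=Y(-)$ by symmetry.

A *pin* enforces the sign $+$ at its only port. It is a wire with columns $0,\dots,m+1$, whose last column contains only the inner sites of sign $-$. By (F1), its partition function is $\asymp f_+$. Now apply (5.4) and Lemma 5.4.

An *inverter* enforces opposite signs at two facing ports. It spans the distance $w+5$ with $w+4$ equal slabs, so it is a wire stretched by $1+\tau$, where $\tau=1/(w+4)$. It suffices to show that its kernel is $\asymp K^{w+4}$, because moving the far port by one step changes the signs of its sites.

Let $V'$ and $V$ be the stretched and unstretched energies. In each lattice rectangle, every cell area changes by $O(\tau)$. By the lower bounds on weights in Section 5.1, the cells whose index sets contain an edge or an outer site contribute $O(\tau)V$ to $|V'-V|$.

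The other cells have area $O(\tau^2)$ per rectangle. To see this, let $(u,v)$ be the offset of a point from the nearest corner, with $u,v>0$. The vertical neighbour covers the point if $v\ge u/2$, and the horizontal neighbour covers it if $v<u/2$ and $u\ge2\tau$. Hence
$$V/\theta-C\lambda\le V'\le\theta V+C\lambda,\qquad\theta=1+O(\tau).$$
Both energies are homogeneous of degree one. In either integral, restrict the internal marks to $[0,1/\theta]$ and rescale them by $\theta$. The Jacobian is $\theta^{-O(w^2)}=e^{-O(w)}$, and rescaling the port marks changes the energy by $O(\lambda)$. This proves the comparison in both directions.

A *link* has two ports, with
$$Y(+,+)=Y(-,-)=1,\qquad Y(+,-)=Y(-,+)\asymp\vartheta:=\delta^{1/16}.$$
To find one, start from a straight junction and delete the points of column $1$ in mirror pairs. Initially $Y(+,-)/Y(+,+)\lesssim\delta$. When the column is gone the two halves do not interact, and the ratio is $1$. Each deletion changes the ratio by a factor $e^{O(\lambda)}$. So one of these $w/2+2$ candidates is a link.

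### 6.2. Tiles

The next gadgets are planar Ising systems with fields, as in Barahona [1]. For $j\in\{1,2\}$ and signs $s_1,s_2,s_3,z$, let
$$E_j=\tfrac12(s_1+s_2+s_3-1-jz)^2 .$$
After minimizing over $z$, $E_1$ is least exactly when some $s_i$ is $+$, and $E_2$ is least exactly when $s_1s_2s_3=1$. All other values are larger by at least $2$.

Up to a constant, $E_j$ is a sum of at most $14$ terms of the form $\pm ss'$ or $\pm s$. Represent each of the four signs by a tree of junctions. Represent each term by a link between two trees, or between a tree and a pin, with an inverter in series when its coefficient is positive. With $z$ inside the triangle formed by the $s_i$, this is a planar network of bounded size, and the $s_i$ are accessible from outside.

If all junctions, pins and inverters are obeyed, the weight is $\asymp\vartheta^{E_j/2+\text{const}}$, with exponent between $0$ and $14$. Otherwise it is $\lesssim\vartheta^{16}$. After summing over internal signs and normalizing, the gadget therefore has weight $\asymp1$ on the desired states and $\lesssim\vartheta$ on the others. Call it a *clause* if $j=1$ and a *parity gadget* if $j=2$.

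A *crossing* has a central tree of junctions with sign $s_0$, and four paths of junctions along the half-axes, with signs $s_E,s_N,s_W,s_S$. In the first quadrant place a parity gadget requiring $s_Es_Ns_0=1$. Fill the other quadrants by reflection. Since reflection changes signs, the other three requirements are
$$s_Ws_Ns_0=-1,\qquad s_Es_Ss_0=-1,\qquad s_Ws_Ss_0=1 .$$
The *valid* external states are therefore the four with $s_W=-s_E$ and $s_S=-s_N$. The two reflections permute them transitively, so all four have normalized weight exactly $1$. All other states have weight $\lesssim\vartheta$.

A *tap* is a four-port junction with inverters on its west and south arms, extended by straight junctions to the size of a crossing. Its valid states are those of a crossing that also have $s_N=s_E$. Its mirror image requires $s_N=-s_E$ instead.

Clauses, crossings and taps are called *tiles*. A tile in a state other than its desired or valid ones is *faulty*. For large $\lambda$, a faulty tile has weight at most $\vartheta^{1/2}$.

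### 6.3. The reduction

The following is the PCP theorem of quasilinear size of Dinur [5], which builds on [2], combined with the degree reduction of [16]. There are constants $\epsilon_0>0$ and $D_0$, and a polynomial-time map from 3CNF formulas with at most $M$ clauses to 3CNF formulas $\Phi$ with at most $N=M(\log M)^{O(1)}$ clauses, with these properties:

- each variable of $\Phi$ occurs in at most $D_0$ clauses;
- if the input is satisfiable, so is $\Phi$;
- if not, every assignment violates at least $\epsilon_0N$ clauses of $\Phi$.

Taking disjoint copies allows $N$ to depend on $M$ alone.

*Proof of Theorem 2.2(b) and (c).* Let $w$ be the least even integer with $\vartheta^{1/4}\le1/(40N^2)$. For large $N$ we have $\lambda\le w=O(\log N/\log\lambda)$.

Form a grid of tiles with one row for each variable of $\Phi$ and one column for each occurrence of a literal. There are at most $3N$ of each. Put a tap where a column meets the row of its variable, and crossings elsewhere. Lead the three columns of each clause to a clause tile above the grid, and close all other ends with one-port junctions.

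Read the value of a variable from the leftmost wire of its row. Choose each tap so that, in the absence of faults, its column delivers $+$ exactly when its literal is true. The number of points is
$$n=O(N^2wL)\le N^{2+C/\log\lambda}, \tag{6.2}$$
and the error factor in (6.1) tends to $1$ as $N\to\infty$.

Let $Z_\Phi$ be the partition function, and let $Z_*$ be the product of the normalizing constants of the tiles and the closed ends. There are at most $10N^2$ tiles. Given a set of $j$ faulty tiles, there are at most $2^{6N+2j}$ choices for the signs between tiles. So if every choice of signs has at least $j_0$ faults,
$$\frac{Z_\Phi}{Z_*}\le2\sum_{j\ge j_0}(10N^2)^j\,2^{6N+2j}\,\vartheta^{j/2}\le2^{6N+2}\,\vartheta^{j_0/4}. \tag{6.3}$$

If $\Phi$ is satisfiable, some choice of signs has no faults. Its crossings have weight exactly $1$, and its $O(N)$ other tiles have weight $\asymp1$. Together with (6.3) for $j_0=0$, this gives
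$$|\log(Z_\Phi/Z_*)|\le CwN .$$

If $\Phi$ is unsatisfiable, each violated clause has a fault in its own tile, in one of its columns, or in the row of one of its variables. One fault accounts for at most $D_0+1$ clauses. Hence $j_0\ge\epsilon_0N/(D_0+1)$, and
$$\log(Z_\Phi/Z_*)\le-cwN\log\lambda .$$

Let $\Phi_0$ be $\Phi$ with all negations removed. It is satisfiable, and it has the same $Z_*$ because the two taps are mirror images. For large $\lambda$, estimates of $Z_\Phi$ and $Z_{\Phi_0}$ to within a constant factor therefore decide whether $\Phi$ is satisfiable. By (2.1), such estimates follow from estimates of $g$, since the area of the union of the discs can be found to within $1/\lambda$ in polynomial time. Error probabilities are reduced by taking medians.

The reduction does not know which of the $w/2+2$ candidates is a link. It tries each in turn, uses the resulting test to fix the variables of the input formula one at a time, and accepts only on finding a satisfying assignment. The same $N$ and $w$ serve for all these tests. A correct candidate finds such an assignment with high probability if one exists, and no candidate causes a false acceptance.

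For (b), apply the assumed algorithm to $\lceil(Cn)^{1/\eta}\rceil$ well separated copies of a pattern. This multiplies $\log Z$ by the number of copies, and so gives $\log Z$ for one copy to within a constant.

For (c), the condition on $\lambda$ and (6.2) give $n\le N^{2+\eta}$ when $\lambda_0$ is large. Since $(2+\eta)(1/2-\eta)<1-\eta$, the total time is $\exp\{O(M^{1-\eta})\}$. ∎

## 7. Discussion

The marks can undergo a phase transition although the locations are fixed. In a tightly packed lattice, the absence of further points can be explained by the early arrival of either sublattice, and a local chain moves between the two explanations only slowly. For large fixed $\lambda$ in the plane, Theorems 2.1(a) and 2.2(a) have the same form, $\lambda^{C\sqrt n}$ and $\lambda^{c\sqrt n}$.

Several questions remain open.

- The constant $\lambda_0$ is not computed, and is far above the range covered by Theorem 2.1(b). The threshold for polynomial time is not determined here.
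- The hard patterns are very unlikely under the model. The results do not decide whether patterns drawn from the model can be handled in polynomial time at every intensity.
- The lower bounds are proved only in the plane. They do not show that the exponent $1-1/d$ is optimal for $d\ge3$.

Dobrushin's contraction method [4], and related work on slow mixing in higher dimensions [3], are natural starting points for the first and third questions.
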